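# ON THE RATE OF CONVERGENCE OF ε-ACTIVE BARRIER FUNCTION METHODS FOR CONVEX MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Higgins and Polak truncated a barrier function for semi-infinite minimax problems in order to save gradient evaluations. We show that truncation can also change the order of convergence. On nondegenerate convex problems with active indices of more than one type, the untruncated method has cost error of exact order $i^{-1}$, $i^{-2}$ or $i^{-3}$ after $i$ iterations. The truncated method converges linearly on one side of an explicit threshold in the Lagrange multipliers, and has sublinear runs on the other. We find its worst-case order except at borderline multipliers. We then modify it so that it retains a point which it would otherwise discard. The modified method converges linearly on every convex problem with bounded level sets and the usual smoothness, using about two barrier minimizations per iteration. The results assume concave, self-similar truncations and geometrically decreasing tie-breaking constants.

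**KEY WORDS**

Barrier function methods, methods of centers, minimax algorithms, semi-infinite optimization, active set methods, rate of convergence.

## 1. INTRODUCTION

Methods of centers [Hua.1] replace an optimization problem by a sequence of centering problems on shrinking level sets. For finitely many constraints, their rates of convergence have long been studied (see, e.g., [Pir.1, Mif.1]). Less is known when the barrier function is an integral over a continuum of constraints.

In [Pol.1], we find such a method for semi-infinite minimax problems. In [Hig.1], Higgins and Polak made its barrier kernel constant beyond a distance $\varepsilon$, so that only $\varepsilon$-active gradients are needed, and gave a greedy rule for reducing $\varepsilon$. Both papers prove global convergence. Linear convergence is reported in [Hig.1] as an experimental observation, and we know of no proved rate for either method. Logarithmic integral barriers are studied in [Tod.1, Tun.1, Sch.1]. Iteration bounds for untruncated logarithmic and power barriers, with a barrier parameter in place of a level, are given in [Azm.1]. Rates for discretization methods are given in [Roy.1].

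In this paper we ask what discarding the inactive gradients does to the rate of convergence. The mechanism can be seen from the problem of minimizing $\psi(x)=\max_t\phi(x,t)$ with the barrier function

$$p(x,\alpha)\triangleq\int\frac{dt}{\alpha-\phi(x,t)}. \tag{1.1}$$

A local maximum of $\phi(x,\cdot)$ lying a distance $s$ below $\alpha$ enters $\nabla_xp$ with a weight of order $s^{\gamma-2}$. Here $\gamma=0$ for an ordinary function, $\gamma=\frac12$ for an interior maximum, and $\gamma=1$ for an endpoint maximum. At a center, these weights must be nearly proportional to the Lagrange multipliers. Maxima with large $\gamma$ are therefore pressed against the level $\alpha$, and little progress is made. Truncation can switch off the excess weight of the other maxima, but only when $\varepsilon$ lies in a certain window. The greedy rule doubles $\varepsilon$, and may step over this window.

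Our results are as follows.

(i) On nondegenerate convex problems in which more than one value of $\gamma$ occurs, every run of the method of [Pol.1] is sublinear, and we find its exact order (Theorem 4.1).

(ii) On nondegenerate convex problems, the worst-case order of the method of [Hig.1] is determined, except at borderline multipliers, by a quantile of the values of $\gamma$, weighted by the multipliers (Theorem 4.5). For example, suppose that just one active index has the largest $\gamma$, and that its multiplier is $\lambda$. Let $\kappa$ be the constant $K'$ of [Hig.1]. Then all runs converge linearly if $\lambda>\kappa/(\kappa+1)$, and some do not if $\lambda<\kappa/(\kappa+1)$. The test problem TFI2 of [Hig.1] has runs of order $1/i$.

(iii) When the greedy rule steps over the window, the last point that it *rejects* is a good one. Retaining this point gives linear convergence on convex problems with bounded level sets, with no nondegeneracy hypothesis (Theorem 3.2). With exact centers, the contraction factor depends on $\kappa$ alone.

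We count iterations and barrier minimizations, not the work done inside them. The algorithms are stated in Section 2. We prove (iii) in Section 3, and (i) and (ii) in Section 4. Examples follow in Section 5, and conclusions in Section 6.

## 2. THE ALGORITHMS

Let $T$ be the disjoint union of finitely many copies of $[0,1]$, each with Lebesgue measure. We consider

$$\mathbf{MMP}:\quad \min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)\triangleq\max_{t\in T}\phi(x,t). \tag{2.1}$$

An *ordinary* function is represented by a copy on which $\phi$ does not depend on $t$. The next two assumptions are in force throughout.

**Assumption 2.1:** The functions $\phi$ and $\nabla_x\phi$ are continuous. On each copy of $[0,1]$, $\phi(x,\cdot)$ is Lipschitz continuous, uniformly for $x$ in compact sets. The level sets of $\psi$ are bounded. ■

**Assumption 2.2:** (i) $\tau_\varepsilon(\omega)=\varepsilon\tau(\omega/\varepsilon)$, where $\tau$ is concave and continuously differentiable on $[0,\infty)$, $\tau(0)=0$, $\tau'>0$ on $[0,1)$, and $\tau'=0$ on $[1,\infty)$.

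(ii) The tie-breaking constants satisfy $0<\eta_i\le\eta\zeta^i$ for some $\eta>0$ and $\zeta\in(0,1)$. ■

Both truncated families proposed in [Hig.1], namely (2.13) and (2.21) of that paper, satisfy (i). The function $w\triangleq\tau'/\tau^2$ is continuous on $(0,\infty)$, strictly decreasing on $(0,1]$, and zero on $[1,\infty)$. Moreover, $\sigma^2w(\sigma)\to1/\tau'(0)$ as $\sigma\downarrow0$.

Let $\hat\psi\triangleq\min\psi$ and $C(\alpha)\triangleq\{x\mid\psi(x)<\alpha\}$. The truncated barrier function and its gradient are

$$p_\varepsilon(x,\alpha)\triangleq\int_T\frac{dt}{\tau_\varepsilon(\alpha-\phi(x,t))},\qquad 
\nabla_xp_\varepsilon(x,\alpha)=\frac1{\varepsilon^2}\int_Tw\Big(\frac{\alpha-\phi(x,t)}\varepsilon\Big)\nabla_x\phi(x,t)\,dt. \tag{2.2}$$

All three algorithms below start from $x_{-1},x_0\in\mathbb R^n$, use a tolerance $K\ge0$, and set

$$\alpha_i\triangleq\tfrac12(\psi(x_{i-1})+\psi(x_i))+\bar\eta_i, \tag{2.3}$$

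where $\bar\eta_i=\eta_i$ if $\psi(x_{i-1})=\psi(x_i)$, and $\bar\eta_i=0$ otherwise.

**Algorithm 2.1 ([Pol.1]).** For $i=0,1,\dots$, compute any $x_{i+1}\in C(\alpha_i)$ such that $\|\nabla_xp(x_{i+1},\alpha_i)\|\le K$. ■

We call $z$ a *trial point* for $(\alpha,\varepsilon)$ if $z\in C(\alpha)$ and $\|\nabla_xp_\varepsilon(z,\alpha)\|\le K$. It is *accepted* if $\kappa(\alpha-\psi(z))\le\varepsilon$, and *rejected* otherwise.

**Algorithm 2.2 (Greedy algorithm; [Hig.1] uses $B=2$).**

*Data:* $\delta_0>0$, $\kappa>1$, $B\in(1,2]$.

*Step 0:* Set $i=0$.

*Step 1:* Define $\alpha_i$ by (2.3).

*Step 2:* For $k=0,1,\dots$, compute any trial point for $(\alpha_i,B^k\delta_i)$, until one is accepted. Denote that point by $z_i$ and the last $k$ by $k_i$. Set $\varepsilon_i=B^{k_i}\delta_i$.

*Step 3:* Set $x_{i+1}=z_i$ and $\delta_{i+1}=\kappa(\alpha_i-\psi(x_{i+1}))$.

*Step 4:* Replace $i$ by $i+1$ and go to Step 1. ■

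**Algorithm 2.3 (Modified algorithm).** This is Algorithm 2.2 with $B=2$ and with Step 3 replaced by the following.

*Step 3′:* Among the trial points just computed in Step 2, let $x_{i+1}$ be one of least cost. Set $\delta_{i+1}=\varepsilon_i/2$. ■

Before turning to the proofs, we record some elementary facts.

(i) If $L>0$ is a Lipschitz constant for $\phi(z,\cdot)$, then for $r>0$,

$$\operatorname{meas}\{t\mid\phi(z,t)\ge\psi(z)-r\}\ge\min\{1,r/L\}. \tag{2.4}$$

Hence the integrals defining $p$ and $p_\varepsilon$ diverge when $\psi(z)=\alpha$. By Fatou's lemma, both functions attain their minima in $C(\alpha)$ whenever $\alpha>\hat\psi$. Thus trial points exist. Step 2 stops, at the latest, when $B^k\delta_i\ge\kappa(\alpha_i-\hat\psi)$.

(ii) For any of the algorithms, define

$$e_i\triangleq\psi(x_i)-\hat\psi,\quad \Delta_i\triangleq\alpha_i-\hat\psi,\quad s_i\triangleq\alpha_i-\psi(x_{i+1}),\quad V_i\triangleq e_i+\tfrac12e_{i-1}.$$

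It follows directly from (2.3) that

$$V_{i+1}=V_i-s_i+\bar\eta_i,\qquad \tfrac12V_i\le\Delta_i\le V_i+\bar\eta_i,\qquad V_{i+1}\le2\Delta_i. \tag{2.5}$$

Hence the $\alpha_i$ are bounded, and all trial points lie in a compact set. The $\varepsilon_i$ are also bounded, because either $\varepsilon_i=\delta_i$ or $\varepsilon_i<B\kappa\Delta_i$.

(iii) We say that a run converges *linearly* if $e_i=O(r^i)$ for some $r<1$. We write $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. The letters $c,c',c''$ denote positive constants, which may change from line to line. We call MMP *convex* if every $\phi(\cdot,t)$ is convex.

## 3. PROOF OF LINEAR CONVERGENCE

The main result of this section concerns Algorithm 2.3. It rests on the fact that an accepted point certifies a lower bound on $\hat\psi$. Given a trial point $z$ for $(\alpha,\varepsilon)$, write $\Delta\triangleq\alpha-\hat\psi$ and $s\triangleq\alpha-\psi(z)$. When $s<\varepsilon$, define

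$$m\triangleq\int_Tw\Big(\frac{\alpha-\phi(z,t)}\varepsilon\Big)dt,\qquad d\pi\triangleq\frac1m\,w\Big(\frac{\alpha-\phi(z,t)}\varepsilon\Big)dt,\qquad \xi\triangleq\int_T\nabla_x\phi(z,t)\,d\pi. \tag{3.1}$$

The probability measure $\pi$ is carried by the set on which $\phi(z,t)>\alpha-\varepsilon$.

**Lemma 3.1:** Fix $\theta\in(0,1)$ and upper bounds for $\alpha$ and $\varepsilon$. There are constants $c,c'>0$ and $A\ge1$ such that every trial point with $s\le\theta\varepsilon$ has the following properties.

(i) $\|\xi\|\le K\varepsilon/c$.

(ii) If MMP is convex, then $\Delta\le A\varepsilon$. If $K=0$, we may take $A=1$.

(iii) If MMP is convex, then $s\ge c'\Delta^2$. This bound also holds for the points computed by Algorithm 2.1.

**Proof:** Applying (2.4) with $r=(1-\theta)\varepsilon/2$, we get $m\ge w(\frac{1+\theta}2)\min\{1,r/L\}\ge c\varepsilon$. Since $\nabla_xp_\varepsilon=m\xi/\varepsilon^2$, this proves (i).

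Now let MMP be convex, let $\hat x$ be a minimizer, and let $R$ be a bound on $\|z-\hat x\|$. Put $\omega(t)\triangleq\alpha-\phi(z,t)$. Then

$$\Delta-\omega(t)\le\phi(z,t)-\phi(\hat x,t)\le\langle\nabla_x\phi(z,t),z-\hat x\rangle. \tag{3.2}$$

Integration against $\pi$ gives $\Delta\le\varepsilon+R\|\xi\|$. This proves (ii), with $A=1+KR/c$.

For (iii), let $\rho(\omega)\triangleq\varepsilon^{-2}w(\omega/\varepsilon)$, or $\rho(\omega)\triangleq\omega^{-2}$ in the case of Algorithm 2.1. By (3.2),

$$\int_T\rho(\omega(t))\,(\Delta-\omega(t))\,dt\le KR. \tag{3.3}$$

Put $a=(1+\theta)/(2\theta)>1$. We have $\rho(\omega)=O(\omega^{-2})$ for all $\omega$, and $\rho(\omega)\ge c\,\omega^{-2}$ for $\omega\le as$. If $as>\Delta/2$, then (iii) holds because $\Delta$ is bounded. Otherwise, by (2.4), the set $\{\omega\le as\}$ contributes at least $c\Delta/s$ to (3.3). The integrand is negative only on $\{\omega>\Delta\}$, where it is $O(1/\Delta)$. Hence $\Delta/s=O(1/\Delta)$. ■

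The essence of the next proof is that each iteration either lowers the cost by a fixed fraction of $\varepsilon_i$ or halves $\delta_i$. A similar alternative between improving an upper and a lower bound underlies level methods [Lem.1]. The count of doublings is the one customary in adaptive step size rules [Nes.1].

**Theorem 3.2:** Consider any run of Algorithm 2.3.

(i) We have $\sum_i\varepsilon_i<\infty$, and every accumulation point $\hat z$ of $\{z_i\}$ satisfies $0\in\partial\psi(\hat z)$. The first $N$ iterations compute exactly $2N+\log_2(\delta_N/\delta_0)$ trial points, which is less than $2N$ for large $N$.

(ii) Suppose that MMP is convex. Let $A$ be the constant of Lemma 3.1 for $\theta=1/\kappa$, so that $A=1$ if $K=0$. Then $\Phi_i\triangleq V_i+\delta_i/(2\kappa)$ satisfies

$$\Phi_{i+1}\le\Big(1-\frac1{8\kappa A+2}\Big)(\Phi_i+\bar\eta_i). \tag{3.4}$$

In particular, the run converges linearly.

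**Proof:** If $k_i=0$, then $\delta_{i+1}-\delta_i=-\varepsilon_i/2$. If $k_i\ge1$, then a trial point for $(\alpha_i,\varepsilon_i/2)$ was rejected. In that case $s_i>\varepsilon_i/(2\kappa)$ by Step 3′, while $\delta_{i+1}-\delta_i<\varepsilon_i/2$. In both cases (2.5) gives

$$\Phi_{i+1}\le\Phi_i-\frac{\varepsilon_i}{4\kappa}+\bar\eta_i. \tag{3.5}$$

Hence $\sum_i\varepsilon_i<\infty$.

Let $\pi_i,\xi_i$ be given by (3.1) at $z_i$. By Lemma 3.1(i), $\xi_i\to0$. Along a subsequence on which $z_i\to\hat z$, any weak limit of the $\pi_i$ is carried by the maximizers of $\phi(\hat z,\cdot)$. Thus $0$ lies in the convex hull of the active gradients at $\hat z$, which is $\partial\psi(\hat z)$. The count of trial points follows from $\delta_{i+1}=2^{k_i-1}\delta_i$.

In the convex case, (2.5) and Lemma 3.1(ii) give

$$\Phi_{i+1}\le2\Delta_i+\frac{\varepsilon_i}{4\kappa}\le(8\kappa A+1)\frac{\varepsilon_i}{4\kappa}.$$

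Substituting this in (3.5) yields (3.4). Since $e_i\le\Phi_i$ and $\bar\eta_i\le\eta\zeta^i$, convergence is linear. ■

The following lemma converts bounds on $s_i$ into rates.

**Lemma 3.3:** Suppose that $s_{i-1}+s_i\ge c\Delta_i^{1+\beta}$ for all large $i$. If $\beta>0$, then $e_i=O(i^{-1/\beta})$. If $\beta=0$, then the run converges linearly.

**Proof:** Let $U_i\triangleq V_i+2\eta\zeta^i/(1-\zeta)$. By (2.5), $U_i-U_{i+1}\ge s_i+\eta\zeta^i$. Hence, for large $i$,

$$U_{i-1}-U_{i+1}\ge c(V_i/2)^{1+\beta}+\eta\zeta^i\ge c'U_i^{1+\beta}\ge c'U_{i+1}^{1+\beta}.$$

This settles the case $\beta=0$. For $\beta>0$, since $U_i$ is bounded, it gives $U_{i+1}^{-\beta}\ge U_{i-1}^{-\beta}+c''$. ■

**Corollary 3.4:** If MMP is convex, then every run of Algorithm 2.1 or 2.2 satisfies $e_i=O(1/i)$, and hence $\Delta_i\to0$.

**Proof:** Combine Lemmas 3.1(iii) and 3.3. ■

## 4. PROOF OF THE EXACT RATES

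This section contains two main results, one for each of Algorithms 2.1 and 2.2. Throughout it we impose the usual nondegeneracy conditions of semi-infinite programming (see [Het.1]).

**Assumption 4.1:**

(i) MMP is convex, and $\phi$ is twice continuously differentiable. There is a minimizer $\hat x$, near which $\psi(x)\ge\hat\psi+c\|x-\hat x\|^2$.

(ii) The set $\{t\mid\phi(\hat x,t)=\hat\psi\}$ consists of finitely many *contacts*, indexed by $j$. Each is of one of three types:

- an ordinary function, of *order* $\gamma_j=0$;
- an interior point $t_j$ with $\phi_{tt}(\hat x,t_j)<0$, of order $\gamma_j=\frac12$;
- an endpoint $t_j$ with $\phi_t(\hat x,t_j)\neq0$, of order $\gamma_j=1$.

(iii) The gradients $a_j$ of $\phi(\cdot,t)$ at $\hat x$ corresponding to the contacts are affinely independent, and $\sum_j\lambda_ja_j=0$ for some $\lambda_j>0$ with $\sum_j\lambda_j=1$. ■

From now on, $\gamma$ denotes an order which actually occurs. Let $\underline\gamma$ and $\bar\gamma$ be the least and the greatest of these, and define

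$$\beta(\gamma)\triangleq\frac{\bar\gamma-\gamma}{2-\bar\gamma},\qquad F^-(\gamma)\triangleq\sum_{\gamma_j<\gamma}\lambda_j,\qquad F(\gamma)\triangleq\sum_{\gamma_j\le\gamma}\lambda_j. \tag{4.1}$$

For $(\gamma,\bar\gamma)=(0,1)$, $(\frac12,1)$ and $(0,\frac12)$, the value of $1/\beta(\gamma)$ is $1$, $2$ and $3$, respectively.

Choose small, disjoint, closed neighborhoods $T_j$ of the contacts; for an ordinary function, $T_j$ is its whole copy of $[0,1]$. Put $g_j(z)\triangleq\max_{t\in T_j}\phi(z,t)$. The $g_j$ are convex. For $z$ near $\hat x$, we have $\psi=\max_jg_j$, and $\phi(z,t)\le\hat\psi-c$ off $\bigcup_jT_j$. By the implicit function theorem, $g_j$ is twice continuously differentiable there, and $\nabla g_j(z)=\nabla_x\phi(z,t_j(z))$, where $t_j(z)$ is the maximizer.

For $\gamma_j>0$, we have $g_j(z)-\phi(z,t)\asymp|t-t_j(z)|^{1/\gamma_j}$ on $T_j$. More precisely, for some $b_j>0$,

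$$g_j(z)-\phi(z,t)=(b_j+o(1))\,|t-t_j(z)|^{1/\gamma_j}\quad\text{as }(z,t)\to(\hat x,t_j). \tag{4.2}$$

The convex function $\Lambda\triangleq\sum_j\lambda_jg_j$ has zero gradient at $\hat x$, so $\Lambda\ge\hat\psi$. Finally, $\|z-\hat x\|^2=O(\Delta)$ for $z\in C(\alpha)$ as $\Delta\to0$.

**Theorem 4.1:** Suppose that Assumption 4.1 holds and that $\underline\gamma<\bar\gamma$. Then every run of Algorithm 2.1 satisfies $e_i\asymp i^{-1/\beta(\underline\gamma)}$ as $i\to\infty$.

**Proof:** Write $z=x_{i+1}$, $\alpha=\alpha_i$ and $\beta=\beta(\underline\gamma)$. By Corollary 3.4, $z\to\hat x$ and $\omega_j\triangleq\alpha-g_j(z)\to0$. Let $m$ and $m_j$ be the integrals of $(\alpha-\phi(z,t))^{-2}$ over $T$ and $T_j$. Then $m_j\asymp\omega_j^{\gamma_j-2}\to\infty$, while the integral outside any fixed neighborhood of the contacts is bounded.

Dividing $\|\nabla_xp\|\le K$ by $m$ gives $\sum_j(m_j/m)a_j\to0$. Affine independence forces $m_j/m\to\lambda_j$, so $\omega_j\asymp m^{-1/(2-\gamma_j)}$. With $\Omega\triangleq\max_j\omega_j$, it follows that

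$$\Omega\asymp m^{-1/(2-\underline\gamma)},\qquad s_i=\min_j\omega_j\asymp\Omega^{1+\beta}.$$

We claim that $\Delta_i\asymp\Omega$. First, $\Delta_i\ge\alpha-\Lambda(z)=\sum_j\lambda_j\omega_j\ge c\Omega$. Second, (3.3) gives

$$m\Delta_i\le KR+\int_T\frac{dt}{\alpha-\phi(z,t)}.$$

The integral over $T_j$ is $O(\omega_j^{\gamma_j-1})=O(m\omega_j)$ if $\gamma_j<1$, and $O(\log m)$ if $\gamma_j=1$. Since $\underline\gamma<1$, we obtain $\Delta_i=O(\Omega+m^{-1}\log m)=O(\Omega)$.

Thus $s_i\asymp\Delta_i^{1+\beta}$, and Lemma 3.3 gives the upper bound. For large $i$, (2.5) gives $e_{i+1}\ge\Delta_i/2>0$ and $V_{i+1}\ge V_i-cV_i^{1+\beta}$. Hence $V_{i+1}^{-\beta}\le V_i^{-\beta}+c'$. Since $e_{i+1}\ge\Delta_i/2\ge V_i/4$, the lower bound follows. ■

Some more notation is needed for Algorithm 2.2. According as $\gamma_j=0$, $\frac12$ or $1$, let

$$W_j(\sigma)\triangleq w(\sigma),\qquad\int_{-\infty}^\infty w(\sigma+b_ju^2)\,du,\qquad\text{or}\quad\int_0^\infty w(\sigma+b_ju)\,du.$$

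Each $W_j$ decreases continuously and strictly from $\infty$ to $0$ on $(0,1]$, and so has a continuous inverse $W_j^{-1}:[0,\infty]\to[0,1]$. By dominated convergence, $W_j(\sigma)\sim c_j\sigma^{\gamma_j-2}$ as $\sigma\downarrow0$, with $c_j>0$. The function

$$S_\gamma(\mu)\triangleq F^-(\gamma)+\sum_{\gamma_j=\gamma}\lambda_jW_j^{-1}(\lambda_j\mu) \tag{4.3}$$

decreases strictly from $F(\gamma)$ to $F^-(\gamma)$ on $[0,\infty]$. The threshold is defined by

$$\mu_*\triangleq\min_{\gamma_j=\bar\gamma}\frac{W_j(1/\kappa)}{\lambda_j},\qquad v_*\triangleq S_{\bar\gamma}(\mu_*)\in(F^-(\bar\gamma),1). \tag{4.4}$$

If only one contact has order $\bar\gamma$, and its multiplier is $\lambda$, then $v_*=1-\lambda+\lambda/\kappa$, whatever the kernel $\tau$.

The next two lemmas concern an arbitrary sequence of trial points with $\Delta\to0$ and $\varepsilon=O(\Delta)$. We suppress the sequence index and write

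$$v\triangleq\Delta/\varepsilon,\qquad\sigma_j\triangleq(\alpha-g_j(z))/\varepsilon,\qquad\text{so that}\quad s/\varepsilon=\min_j\sigma_j.$$

**Lemma 4.2:** Suppose that $s\le\theta\varepsilon$ for a fixed $\theta<1$. Then eventually $0<\sigma_j<1$ for all $j$, and

$$\varepsilon^{\gamma_j}W_j(\sigma_j)=(1+o(1))\lambda_jm,\qquad\sum_j\lambda_j\sigma_j=v+o(1). \tag{4.5}$$

**Proof:** By Lemma 3.1, $\varepsilon\asymp\Delta$ and $\xi=O(\varepsilon)$. Eventually $\pi$ is carried by $\bigcup_jT_j$ and, when $\gamma_j>0$, by the points of $T_j$ with $|t-t_j(z)|=O(\varepsilon^{\gamma_j})$. Put $\pi_j\triangleq\pi(T_j)$. Then $\sum_j\pi_ja_j\to0$, so $\pi_j\to\lambda_j$. In particular, $\sigma_j<1$.

Since $w$ is monotone, (4.2) bounds $m\pi_j$ above and below by the integrals obtained on replacing $g_j(z)-\phi(z,t)$ with $(1\mp o(1))b_j|t-t_j(z)|^{1/\gamma_j}$. A change of scale shows that both integrals equal $(1+o(1))\varepsilon^{\gamma_j}W_j(\sigma_j)$, uniformly in $\sigma_j$. For $\gamma_j=0$ we have $m\pi_j=W_j(\sigma_j)$ exactly. This proves the first relation.

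At an interior contact, the same bounds show that the integrals of $|t-t_j(z)|\,d\pi$ over the two sides of $t_j(z)$ have ratio $1+o(1)$. Each is $O(\sqrt\varepsilon)$, so

$$\int_{T_j}(t-t_j(z))\,d\pi=o(\sqrt\varepsilon).$$

At an endpoint contact, $|t-t_j|=O(\varepsilon)$. Expanding $\nabla_x\phi(z,\cdot)$ to first order about $t_j(z)$ therefore gives

$$\sum_j\pi_j\nabla g_j(z)=\xi+o(\sqrt\varepsilon)=o(\sqrt\varepsilon).$$

Let $h\triangleq z-\hat x=O(\sqrt\varepsilon)$. Since $g_j(z)-\hat\psi=\Delta-\varepsilon\sigma_j=O(\varepsilon)$, we have

$$\langle\nabla g_j(z),h\rangle=g_j(z)-\hat\psi+O(\|h\|^2)=O(\varepsilon).$$

By convexity,

$$0\le\Lambda(z)-\hat\psi\le\Big\langle\sum_j\pi_j\nabla g_j(z),h\Big\rangle+\sum_j(\lambda_j-\pi_j)\langle\nabla g_j(z),h\rangle=o(\varepsilon).$$

As $\varepsilon\sum_j\lambda_j\sigma_j=\alpha-\Lambda(z)$, the second relation follows. ■

**Lemma 4.3:**

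(i) If the points are accepted, then $\limsup v\le v_*$. If they are rejected, then $\liminf v\ge v_*$.

(ii) If the points are accepted and $\liminf v>F^-(\gamma)$, then eventually $s\ge c\Delta^{1+\beta(\gamma)}$.

(iii) If $\gamma<\bar\gamma$ and $v$ stays in a compact subset of $(F^-(\gamma),F(\gamma))$, then

$$s=(1+o(1))\,\Gamma(v)\,\varepsilon^{1+\beta(\gamma)},\qquad\Gamma(v)\triangleq\min_{\gamma_j=\bar\gamma}\Big(\frac{c_j}{\lambda_jS_\gamma^{-1}(v)}\Big)^{1/(2-\bar\gamma)}. \tag{4.6}$$

The function $\Gamma$ is continuous and strictly increasing, and it tends to $\infty$ as $v\uparrow F(\gamma)$.

**Proof:** Whenever Lemma 4.2 applies, we may pass to a subsequence on which $m\varepsilon^{-\gamma}\to\mu\in[0,\infty]$. By (4.5):

- $\sigma_j\to W_j^{-1}(\lambda_j\mu)$ for $\gamma_j=\gamma$;
- $\sigma_j\to1$ for $\gamma_j<\gamma$, provided that $\mu<\infty$;
- $\sigma_j\to0$ for $\gamma_j>\gamma$, provided that $\mu>0$.

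Consequently,

$$\liminf v\ge S_\gamma(\mu)\ \text{ if }\mu<\infty,\qquad\limsup v\le S_\gamma(\mu)\ \text{ if }\mu>0. \tag{4.7}$$

(i) Take $\gamma=\bar\gamma$. If $\mu<\mu_*$, then every $\sigma_j$ has a limit greater than $1/\kappa$. For accepted points, therefore, $\mu\ge\mu_*$, and (4.7) gives $\limsup v\le v_*$.

Next suppose that rejected points satisfy $v\le\theta<v_*$ along a subsequence. Then $s\le\Delta\le\theta\varepsilon$, so Lemma 4.2 applies. All the $\sigma_j$ exceed $1/\kappa$, so $\mu\le\mu_*$. Now (4.7) gives $\liminf v\ge v_*$, a contradiction.

(ii) By (4.7), no subsequence has $\mu=\infty$. Hence $W_j(\sigma_j)=O(\varepsilon^{\gamma-\gamma_j})$. For $\gamma_j\le\gamma$, this bounds $\sigma_j$ away from zero. For $\gamma_j>\gamma$, it gives

$$\sigma_j\ge c\,\varepsilon^{(\gamma_j-\gamma)/(2-\gamma_j)}\ge c\,\varepsilon^{\beta(\gamma)}.$$

(iii) Since $F(\gamma)<v_*$, the points are eventually accepted, by (i). On a subsequence on which $v$ converges, (4.7) forces $0<\mu<\infty$ and $S_\gamma(\mu)=\lim v$. For $\gamma_j>\gamma$, (4.5) then gives

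$$\sigma_j\sim\Big(\frac{c_j}{\lambda_j\mu}\Big)^{1/(2-\gamma_j)}\varepsilon^{(\gamma_j-\gamma)/(2-\gamma_j)}.$$

The other $\sigma_j$ have positive limits. The exponent of $\varepsilon$ is largest for $\gamma_j=\bar\gamma$, which proves (4.6). The properties of $\Gamma$ follow from those of $S_\gamma$. ■

**Lemma 4.4:** For $\varepsilon>\Delta>0$, all minimizers of $p_\varepsilon(\cdot,\alpha)$ have the same cost, and this cost is continuous in $(\alpha,\varepsilon)$.

**Proof:** The function $y\mapsto1/\tau_\varepsilon(\alpha-y)$ is convex and non-decreasing for $y<\alpha$, and strictly convex on $[\alpha-\varepsilon,\alpha)$. Suppose that two minimizers have $\psi(z)>\psi(z')$. Since $\psi(z)>\alpha-\varepsilon$, we have $\phi(z,t)>\max\{\phi(z',t),\alpha-\varepsilon\}$ on a set of positive measure. The midpoint of $z$ and $z'$ then has a smaller barrier value, which is impossible. By Fatou's lemma, a limit of minimizers for converging parameters is a minimizer for the limiting parameters. Continuity follows by compactness. ■

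Lemma 4.3 shows that the doubling loop places $v$ asymptotically in $[v_*/B,v_*]$. Convergence is fast when this interval lies above $F^-(\bar\gamma)$. When the interval reaches below $F^-(\bar\gamma)$, a nested interval argument, of the kind familiar from symbolic dynamics, produces a run which stays in its slow part.

**Theorem 4.5:** Suppose that Assumption 4.1 holds, and consider Algorithm 2.2.

(i) Suppose that $F^-(\gamma)<v_*/B$. If $\gamma=\bar\gamma$, then every run converges linearly. If $\gamma<\bar\gamma$, then every run satisfies $e_i=O(i^{-1/\beta(\gamma)})$.

(ii) Suppose that $\gamma<\bar\gamma$ and $F(\gamma)>v_*/B$. Then there are data $x_{-1},x_0,\delta_0$ for which the run with exact minimizers as trial points satisfies $e_i\asymp i^{-1/\beta(\gamma)}$.

Thus, unless $v_*/B$ equals one of the values $F(\gamma)$, the worst-case order is that belonging to the unique $\gamma$ with $F^-(\gamma)<v_*/B<F(\gamma)$.

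**Proof:** Write $\beta=\beta(\gamma)$ and $v_i=\Delta_i/\varepsilon_i$.

(i) By Corollary 3.4, $\Delta_i\to0$. If $i\ge1$ and $k_i=0$, then Lemma 3.1(ii) gives $\Delta_i\le A\varepsilon_i=A\kappa s_{i-1}$. If $k_i\ge1$, then a trial point for $(\alpha_i,\varepsilon_i/B)$ was rejected, and so $\varepsilon_i<B\kappa\Delta_i$. Along such iterations, Lemma 4.3(i) gives $\liminf v_i\ge v_*/B>F^-(\gamma)$. Lemma 4.3(ii) then gives $s_i\ge c\Delta_i^{1+\beta}$. Hence Lemma 3.3 applies.

(ii) We divide the construction into five parts.

*(a) Choice of data.* Write $a\simeq b$ if $1/1.01\le a/b\le1.01$. Since $\Gamma$ is unbounded near $F(\gamma)$, we can choose $J=[v^-,v^+]$ with

$$\max\{F^-(\gamma),v_*/B\}<v^-<v^+<F(\gamma),\qquad v^+\le1.001\,v^-,\qquad\Gamma(v^+)\ge16\,\Gamma(v^-).$$

By Lemma 4.3(i), for small $\Delta$, trial points with $v\in J$ are accepted and those with $v\ge Bv^-$ are rejected. Therefore

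$$\text{if }k\ge0\text{ and }\Delta_i/(B^k\delta_i)\in J,\text{ then }k_i=k. \tag{4.8}$$

Put $G(v)\triangleq\kappa\,(2/(3v^+))^\beta\,\Gamma(v)$, $Z\triangleq1/(8G(v^-))$ and $d_i\triangleq e_{i-1}-e_i$. Take a large integer $k_1$, and define $V_0$ by $B^{k_1}V_0^\beta=\sqrt B\,Z$. Below, $o(1)$ refers to $V_0\to0$, and is uniform in $i$ and $\delta_0$.

Let $k_0=0$ and $I_0\triangleq[\Delta_0/v^+,\Delta_0/v^-]$. Choose $x_{-1},x_0$ with this value of $V_0$, and with $d_0>0$ so small that $d_0<s_0$ for all $\delta_0\in I_0$. This is possible by Lemma 4.4.

We construct compact intervals $I_0\supset I_1\supset\cdots$ and integers $k_i$ with the following properties for $\delta_0\in I_i$.

(P1) We have $d_i>0$, iteration $i$ stops at $k=k_i$, and $v_i\in J$.

(P2) The quantities $v_i$ and $e_{i+1}$ are continuous in $\delta_0$, and $v_i$ takes both values $v^\pm$.

(P3) $V_i^\beta\le2M_i$, where $M_i\triangleq\min_{I_i}V_i^\beta$.

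These hold for $i=0$. Assume that they hold up to index $i$. Then no ties have occurred, so for $j\le i$,

$$V_{j+1}=V_j-s_j,\qquad d_{j+1}=s_j-d_j/2. \tag{4.9}$$

In particular, $d_j<s_{j-1}$ for $1\le j\le i$. By (4.6), $s_j\asymp V_j^{1+\beta}$. It follows that $V_{j+1}=(1+o(1))V_j$, and that both $\Delta_j$ and $\tilde\Delta_{j+1}\triangleq\frac12(e_j+e_{j+1})$ equal $(\frac23+o(1))V_j$.

*(b) Choice of $k_{i+1}$.* For $i\ge1$, let $k_{i+1}=k_i$ if $B^{k_i}M_i\ge Z$, and let $k_{i+1}=k_i+1$ otherwise. Call $i$ a *jump* if $i=0$ or $k_{i+1}>k_i$.

We have $M_j\ge(1-o(1))M_{j-1}$. By induction, $B^{k_{j+1}}M_j\ge Z$ for all $j\le i$, and

$$\sqrt B\,Z\le B^{k_{j+1}}M_j\le BZ\quad\text{at jumps}.$$

Hence the two indices following a jump are not jumps. Applying (P3) at the most recent jump, and using the fact that $V_j$ decreases, we obtain

$$Z\le B^{k_{i+1}}V_i^\beta\le4Z\quad\text{on }I_i. \tag{4.10}$$

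*(c) Choice of $I_{i+1}$.* For $j\le i$, the continuous function $\tilde v_{j+1}\triangleq\tilde\Delta_{j+1}/(\kappa B^{k_{j+1}}s_j)$ satisfies, by (4.6),

$$v^+/\tilde v_{j+1}\simeq G(v_j)\,B^{k_{j+1}}V_j^\beta. \tag{4.11}$$

For $j<i$, $\tilde v_{j+1}$ is just $v_{j+1}$. For $j=i$, (4.10) shows that the right hand side of (4.11) is at most $\frac12$ where $v_i=v^-$, and at least $2$ where $v_i=v^+$. Hence $\tilde v_{i+1}$ maps some compact subinterval $I_{i+1}\subset I_i$ onto $J$.

*(d) No tie occurs.* We show that $d_i<2s_i$ on $I_{i+1}$. For $i=0$, this holds by the choice of $d_0$. For $1\le j\le i$, the definition of $\tilde v_j$ and $\tilde v_{j+1}$ gives $s_j\simeq B^{k_j-k_{j+1}}s_{j-1}$. If $i$ is not a jump, then $d_i<s_{i-1}<2s_i$. If $i\ge1$ is a jump, then $i\ge3$ and $s_{i-1}\simeq s_{i-2}\simeq s_{i-3}$. In that case, by (4.9) and $B\le2$,

$$d_i<s_{i-1}-\tfrac12s_{i-2}+\tfrac14s_{i-3}<0.8\,s_{i-1}<2s_i.$$

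Thus $d_{i+1}>0$ and $\Delta_{i+1}=\tilde\Delta_{i+1}$. Now (4.8) and Lemma 4.4 give (P1) and (P2) for $i+1$.

*(e) Proof of (P3).* Take two values of $\delta_0$ in $I_{i+1}$, and mark the quantities belonging to the second with primes. Suppose that $(V_j/V_j')^\beta\ge\frac32$ for some $1\le j\le i$. Since $v_{j+1},v'_{j+1}\in J$, (4.11) gives $G(v_j')\ge1.4\,G(v_j)$. As $G$ is positive, increasing and uniformly continuous on $J$, this implies $v_j'\ge(1+c)v_j$, with $c$ depending only on $G$ and $J$. But

$$\frac{s_{j-1}}{V_j}=\frac{\frac23+o(1)}{\kappa B^{k_j}v_j},$$

and likewise with primes. Hence $s_{j-1}/V_j\ge s'_{j-1}/V'_j$. By (4.9), $V_{j-1}/V'_{j-1}\ge V_j/V_j'$.

Repeating this argument down to $j=0$ contradicts $V_0=V_0'$. Therefore $(V_i/V_i')^\beta<\frac32$. One more step changes this ratio by a factor $1+o(1)$, so (P3) holds for $i+1$.

This completes the induction. For $\delta_0\in\bigcap_iI_i$, we have $V_i-V_{i+1}\asymp V_i^{1+\beta}$ for all $i$. Hence $V_{i+1}^{-\beta}-V_i^{-\beta}\asymp1$, and $e_i\asymp V_i\asymp i^{-1/\beta}$. ■

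## 5. EXAMPLES

We now apply these results to two problems, taking $B=2$.

**Problem 1:** For $\lambda\in(0,1)$ and $x\in\mathbb R$, let

$$\psi(x)=\max\Big\{-\lambda x,\ \max_{t\in[0,1]}[(1-\lambda)x-t]\Big\}.$$

There is an ordinary contact with multiplier $1-\lambda$, and an endpoint contact with multiplier $\lambda$. Thus $F(0)=1-\lambda$ and $v_*=1-\lambda+\lambda/\kappa$. The condition $F(0)<v_*/2$ reads $\lambda>\kappa/(\kappa+1)$. ■

**Problem TFI2 ([Hig.1]):** Let $P_x(t)=x^1+x^2t+x^3t^2$, where superscripts on $x$ denote components. Let $f(x)=\int_0^1P_x(t)\,dt$, and

$$\psi(x)=\max\Big\{f(x),\ \max_{t\in[0,1]}[f(x)+100(\tan t-P_x(t))]\Big\}.$$

Let $P_{\hat x}$ interpolate $\tan t$ doubly at $\frac13$ and simply at $1$. Since $\tan'''>0$,

$$\tan t-P_{\hat x}(t)=D(t)\,(t-\tfrac13)^2(t-1)\quad\text{with }D>0.$$

So there are three contacts, of orders $0$, $\frac12$ and $1$. Their gradients are affinely independent, because evaluation at $\frac13$ and at $1$ are independent functionals. The quadrature rule $f(x)=\frac34P_x(\frac13)+\frac14P_x(1)$ shows that $\hat x$ is optimal, with multipliers $0.99$, $0.0075$ and $0.0025$.

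The Hessian form of $\Lambda$ at $\hat x$, in a direction $h$, is a positive multiple of $P_h'(\frac13)^2$. It is positive definite on the critical subspace $\{h\mid P_h(\frac13)=P_h(1)=0\}$. This is the standard second order sufficient condition, which gives quadratic growth. Thus Assumption 4.1 holds, and $v_*/2<F(0)$ for every $\kappa>1$. ■

| Problem | Algorithm 2.1, every run | Algorithm 2.2, worst run | Algorithm 2.3, every run |
|---|---|---|---|
| 1, with $\lambda>\kappa/(\kappa+1)$ | $1/i$ | linear | linear |
| 1, with $\lambda<\kappa/(\kappa+1)$ | $1/i$ | $1/i$ | linear |
| TFI2 | $1/i$ | $1/i$ | linear |

*Table 1. Order of the cost error.*

In particular, Corollary 3.4 cannot be improved. We add two remarks.

(i) Theorem 4.5(ii) uses specially chosen data, but long stalls do not require them. Consider TFI2 with the kernel preferred in [Hig.1], which is linear on $[0,0.9]$. For $\gamma=0$ and $v\in[0.5,0.89]$, (4.6) gives $\Gamma(v)=c_0v^2$ for some $c_0>0$. Hence $s=(c_0+o(1))\Delta^2$, for any trial points.

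Suppose that $\Delta_0$ is small, that $0<e_{-1}-e_0<c_0\Delta_0^2$, that $\Delta_0/\delta_0\in[0.5,0.89]$, and that $2^k\kappa c_0\Delta_0\in[1.7,1.9]$ for some integer $k\ge0$. As long as $\Delta_i\ge0.7\Delta_0$, induction using (4.9) and Lemma 4.3(i) shows that no tie occurs and that

$$v_{i+1}=\frac{1+o(1)}{2^k\kappa c_0\Delta_i}\in[0.5,0.89].$$

On this set of data, which has nonempty interior, reducing $\Delta$ by thirty percent therefore takes on the order of $1/\Delta_0$ iterations.

(ii) These results do not conflict with the experiments in [Hig.1], which used a discretized interval. On a fixed grid, all the functions are ordinary, and the measure in (2.4) is bounded below independently of $r$. The proof of Lemma 3.1(iii) then gives $s\ge c\Delta$. Convergence on convex problems is thus linear, with a constant that depends on the grid.

## 6. CONCLUSION

We have determined the order of convergence of the greedy ε-active barrier function method on nondegenerate convex minimax problems, in the worst case over its runs and away from borderline multipliers. When contacts of different orders are present, truncation can turn a sublinear method into a linear one. Whether it always does so depends on a threshold in the multipliers. Retaining the best trial point, and restarting from half the last $\varepsilon$, gives linear convergence without any condition on the contacts or the multipliers, at about two barrier minimizations per iteration.

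We have not settled the borderline cases $v_*/B=F(\gamma)$, or the asymptotic behavior of the greedy method for typical initial data. Nor have we bounded the work required by an individual barrier minimization.

## 7. REFERENCES

[Azm.1] B. Azmi and A. De Marchi, "Interior-Point Proximal Methods for Nonsmooth Optimization in Hilbert Spaces with Cone-Ordered Constraints", arXiv:2609.13813, 2026.

[Het.1] R. Hettich and K. O. Kortanek, "Semi-Infinite Programming: Theory, Methods, and Applications", *SIAM Review*, Vol. 35, pp. 380-429, 1993.

[Hig.1] J. E. Higgins and E. Polak, "An ε-Active Barrier Function Method for Solving Minimax Problems", *University of California, Berkeley, Electronics Research Laboratory*, Memo. No. UCB/ERL M89/94, August 1989.

[Hua.1] P. Huard, "Resolution of Mathematical Programming with Nonlinear Constraints by the Method of Centres", in J. Abadie, ed., *Nonlinear Programming*, North-Holland, 1967.

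[Lem.1] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, "New Variants of Bundle Methods", *Mathematical Programming*, Vol. 69, pp. 111-147, 1995.

[Mif.1] R. Mifflin, "Rates of Convergence for a Method of Centers Algorithm", *Journal of Optimization Theory and Applications*, Vol. 18, pp. 199-228, 1976.

[Nes.1] Yu. Nesterov, "Gradient Methods for Minimizing Composite Functions", *Mathematical Programming*, Vol. 140, pp. 125-161, 2013.

[Pir.1] O. Pironneau and E. Polak, "On the Rate of Convergence of Certain Methods of Centers", *Mathematical Programming*, Vol. 2, pp. 230-257, 1972.

[Pol.1] E. Polak, J. E. Higgins and D. Q. Mayne, "A Barrier Function Method for Minimax Problems", *Mathematical Programming*, Vol. 54, pp. 155-176, 1992.

[Roy.1] J. O. Royset and E. Y. Pee, "Rate of Convergence Analysis of Discretization and Smoothing Algorithms for Semiinfinite Minimax Problems", *Journal of Optimization Theory and Applications*, Vol. 155, pp. 855-882, 2012.

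[Sch.1] U. Schättler, "An Interior-Point Method for Semi-Infinite Programming Problems", *Annals of Operations Research*, Vol. 62, pp. 277-301, 1996.

[Tod.1] M. J. Todd, "Interior-Point Algorithms for Semi-Infinite Programming", *Mathematical Programming*, Vol. 65, pp. 217-245, 1994.

[Tun.1] L. Tunçel and M. J. Todd, "Asymptotic Behavior of Interior-Point Methods: A View from Semi-Infinite Programming", *Mathematics of Operations Research*, Vol. 21, pp. 354-381, 1996.
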